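# Solving systems of inequalities from signs and comparisons at nearly linear cost in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many evaluations are needed to solve $m$ inequalities in $n$ unknowns when an evaluation returns no numerical value. Suppose that the inequalities are linear, that their solution set contains a ball of radius $\varrho$ inside the unit ball, and that any point of $\mathbb{R}^n$ may be tried. We give a randomized algorithm which is told only which inequalities each trial point violates, and which finds a solution with probability at least $1-\beta$ after $O(n\log^{12}(mn/(\varrho\beta)))$ trials. Recovering cuts one at a time gives a bound quadratic in $n$, while order $n$ trials can be necessary even if all residuals are returned exactly. We then consider smooth nonconvex systems on a full-dimensional polyhedron, under a uniform Mangasarian–Fromovitz condition. We obtain a direct search method that uses only signs and exact comparisons between values of the same constraint, and that stops at a solution with probability one. Its expected number of evaluations is within a polylogarithmic factor of the usual bound for finite differences. Only evaluations are counted, and arithmetic is exact.

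**Keywords** Derivative-free methods · Inequality systems · Ordinal information · Cutting planes · Evaluation complexity

## 1 Introduction

The subject of this paper is the system

$$g(x)\le 0,\qquad Ax\le b, \tag{1}$$

where $A\in\mathbb{R}^{p\times n}$ and $b\in\mathbb{R}^p$ are known and $g:\mathbb{R}^n\to\mathbb{R}^m$ is a black box. Liuzzi and Lucidi [14] proved that, under a condition of Mangasarian–Fromovitz type, a derivative-free method solves (1) in finitely many iterations. They give no bound on the number of evaluations. Their method minimizes an exponential smoothing of

$$f(x)=\max\{0,g_1(x),\ldots,g_m(x)\},$$

and so it needs the numerical values of the constraints. Pattern search [11] needs only to know which of two points is better, but it did less well in their experiments. This raises the question of how much the numerical values are worth.

The difficulty is already present for unknown linear inequalities $w_i^\top z>0$, $i=1,\ldots,m$, with angular margin $\gamma$. With numerical values, $n$ evaluations reveal the whole system. With signs alone, known tools give the following bounds, up to logarithmic factors.

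- One row can be recovered by bisection with $n$ queries, as is done for gradient directions in [9,15]. Recovering every row costs $mn$.
- A cutting-plane method such as [1] needs about $n$ rows, one after another, so the cost is $n^2$.
- Random queries recover all rows to accuracy $\gamma$ at cost $n/\gamma$ [7].

Bei, Chen and Zhang [2] prove an exponential lower bound for deciding feasibility when only one arbitrary violated index is reported. They note that the problem is efficiently solvable when all violated indices are reported. Quadratic cost is familiar in neighboring models. It is the cost of optimization with a membership oracle in [12]. Up to a logarithm, it is unavoidable for deterministic minimization of a maximum of linear functions, to accuracy of order $n^{-1/2}$, from exact values of that maximum [10].

Our main result (Theorem 1 and Corollary 1) is that a randomized algorithm needs only $n\,\mathrm{polylog}(mn/\gamma)$ sign queries. For $m=n$ and $\gamma$ of order $n^{-1/2}$, order $n$ queries are needed even with exact values (Proposition 4). Thus, in the worst case, numerical values save only a polylogarithmic factor. We are not aware of an earlier bound that is subquadratic in $n$ and polylogarithmic in both $m$ and $1/\gamma$.

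From this we derive a direct search method for (1) that uses only signs and exact comparisons (Theorem 2). It requires a polyhedron with interior, Lipschitz gradients and a uniform Mangasarian–Fromovitz condition. It spends a nearly linear number of evaluations per step, and $m$ and $p$ enter the bound only through logarithms. The method also gives finite termination, with probability one, under the hypotheses of [14] whenever the polyhedron has an interior point (Corollary 2).

The main idea is to use a cut long before it has been learned. A cut found $s$ steps ago is represented in only about $s$ directions, and one batch of sign queries measures all the cuts in a new direction at once. Several ingredients have precedents. The potential and the determinant count are related to the second-order perceptron [4] and to the analysis of Atkinson and Vaidya [1]. Replacing a covariance by a sample is the principle of the ensemble Kalman filter [5]. Dyadic rebuilding comes from [3], and selection by maximal volume from [6]. Sketched iterates and layered approximations are used in [13,8] to save arithmetic when the rows are known.

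Section 2 contains the definitions and assumptions. In Sect. 3 we show how to make least-squares corrections with partly known rows. Section 4 presents a cutting-plane algorithm based on them, and Sect. 5 implements it with signs. Section 6 treats system (1).

We write $\mathcal D=\{x:Ax\le b\}$, and $\mathcal B(x;r)$ for a closed Euclidean ball. For a positive semidefinite matrix $M$ we put $\|v\|_M^2=v^\top Mv$. The letter $C$ without a subscript denotes sufficiently large absolute constants.

## 2 Definitions and assumptions

**Definition 1** A method for (1) is *ordinal* if it evaluates $g$ only in $\mathcal D$ and, for evaluated points $x,x'$ and each $i$, learns only whether $g_i(x)\le0$ and whether $g_i(x')<g_i(x)$. Its cost is the number of evaluated points.

Let $x_0\in\mathcal D$ be given, and set

$$\Delta=f(x_0),\qquad \Omega=\{x\in\mathcal D:0<f(x)\le\Delta\},$$

$$I_r(x)=\{i: g_i(x')>0\text{ for some }x'\in\mathcal D\cap\mathcal B(x;r)\}.$$

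The next two assumptions involve constants $L,r,\nu>0$ and $\gamma\in(0,1]$. They are the hypotheses of Theorem 2.

**Assumption 1** The set $\mathcal D$ has nonempty interior. Each $g_i$ is differentiable, and $\nabla g_i$ is $L$-Lipschitz on $\mathcal D\cap\mathcal B(x;r)$ for every $x\in\Omega$.

**Assumption 2** For every $x\in\Omega$ there is a vector $z$ with $\|z\|\le1$ and $x+rz\in\mathcal D$ such that

$$\|\nabla g_i(x)\|\ge\nu,\qquad \nabla g_i(x)^\top z\le-\gamma\|\nabla g_i(x)\|,\qquad i\in I_r(x).$$

An ordinal method behaves identically when each $g_i$ is composed with its own strictly increasing function vanishing at zero. It is therefore enough that the assumptions hold after some such change of scales. They are a quantitative form of the hypotheses of [14].

**Proposition 1** *Suppose that $\mathcal D$ has nonempty interior, that $g$ is twice continuously differentiable, and that $f$ is radially unbounded on $\mathcal D$. Suppose that at every $x\in\mathcal D$ some feasible direction $z$ of $\mathcal D$ satisfies $\nabla g_i(x)^\top z<0$ whenever $g_i(x)\ge0$. Then Assumptions 1 and 2 hold for all sufficiently small $r,\gamma,\nu$ and $1/L$.*

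*Proof* The set $\{x\in\mathcal D:f(x)\le\Delta\}$ is compact, which gives Assumption 1. Take a point $\hat x$ in this set and its direction $z$, scaled so that $\|z\|\le1$. For $x\in\mathcal D$ near $\hat x$ and small $r$, we have $x+rz\in\mathcal D$ and $I_r(x)\subseteq\{i:g_i(\hat x)\ge0\}$. For these indices, $\nabla g_i(x)$ is bounded and $\nabla g_i(x)^\top z$ stays below a negative constant. A finite subcover gives uniform constants. □

For the linear problem, let $w_1,\ldots,w_m\in\mathbb{R}^n$ be unknown nonzero vectors, called *rows*. They have *margin* $\gamma$ if some unit vector $z^*$ satisfies $w_i^\top z^*\ge\gamma\|w_i\|$ for all $i$. The algorithms need only an upper bound on $m$.

**Definition 2** The following calls have *tolerance* $\eta\ge0$.

- $\mathrm{Test}(z)$ either accepts $z$ or names an index $i$ with $w_i^\top z\le\eta\|w_i\|\|z\|$. A row that has been named is *flagged* from then on.
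- $\mathrm{Sign}(z)$ reports, for every flagged row, a true statement chosen from $w_i^\top z\ge-\eta\|w_i\|\|z\|$ and $w_i^\top z\le\eta\|w_i\|\|z\|$.
- $\mathrm{Val}(z)$ returns $w_i^\top z$ for every flagged row.

The choices left open may be adversarial, but they may not depend on random numbers that have not yet been drawn. The aim is to make Test accept.

Val is an auxiliary call, which is removed in Sect. 5. A newly flagged row comes with no information about its values at the arguments of earlier Val calls. In Sects. 3–5 we take $\gamma,\beta\in(0,1/2]$ and put $\Lambda=\log(mn/(\gamma\beta))$.

We use the following standard estimate [16, Theorem 4.6.1].

**Lemma 1** *Let $\Sigma=t^{-1}\sum_{l=1}^t\xi_l\xi_l^\top$, where the $\xi_l$ are independent standard Gaussian vectors. Let $X$ be a fixed subspace of dimension at most $s$, with $s\ge1$, and let $\delta\in(0,1)$. If $t\ge C\delta^{-2}(s+\log(1/\beta))$, then with probability at least $1-\beta$*

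$$|u^\top(\Sigma-I)v|\le\delta\|u\|\|v\|\qquad\text{for all }u,v\in X.$$

## 3 Implicit corrections and preliminary results

In this section and the next, $\eta=0$. Fix $\varepsilon\in(0,1)$ and $N=2^H\ge n$, with $H\ge2$. We process a sequence of fewer than $N$ operations.

At any time there is a set $J\subseteq\{1,\ldots,N\}$ of *items*, initially empty, and a subset $F\subseteq J$ of *free* items. Item $j$ consists of a weight $y_j$ and a vector $u_j$, which is a known positive multiple of a flagged row. The *state* is

$$\rho=\Big(\sum_{j\in J}y_ju_j,\ (y_j-1)_{j\in J}\Big)\in\mathbb{R}^{n+N},$$

where missing coordinates are zero. With $M=I+\sum_{j\in F}u_ju_j^\top$ we have

$$\|v\|_{M^{-1}}^2=\min_{c\in\mathbb{R}^F}\ \Big\|v+\sum_{j\in F}c_ju_j\Big\|^2+\|c\|^2. \tag{2}$$

We cannot solve (2), because the $u_j$ are unknown. We replace its minimizer by a linear map $v\mapsto c(v)\in\mathbb{R}^F$ and the norm $\|\cdot\|_{M^{-1}}$ by a seminorm $|\cdot|$, both constructed below. Put

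$$Tv=\Big(v+\sum_{j\in F}c_j(v)u_j,\ c(v)\Big)\in\mathbb{R}^{n+N}.$$

The $k$th operation is of one of two types.

- $\mathrm{Insert}(i)$, for a flagged row $i$, sets $u_k=\varepsilon w_i/|w_i|$ and $y_k=1$, adds $c_j(u_k)$ to $y_j$ for $j\in F$, and then puts $k$ in $J$ and $F$. It adds $Tu_k$ to $\rho$. If $|w_i|=0$, the run is abandoned.
- $\mathrm{Freeze}(j)$ removes $j$ from $F$ permanently and leaves $\rho$ unchanged.

Neither $T$ nor $\rho$ will be known explicitly.

**Proposition 2** *There is a randomized procedure that maintains $c(\cdot)$ and $|\cdot|$ under adaptively chosen operations and has the following properties.*

(i) *With probability at least $1-\beta$, at all times and for all rows,*

$$\|Tw_i\|\le2|w_i|,\qquad |w_i|\le2\|w_i\|_{M^{-1}}.$$

(ii) *For any given $a\in\mathbb{R}^{n+N}$, the vector $T^\top a$ can be computed with $H$ calls to Val. The same holds for $a^\top\rho'$, where $\rho'$ is the present state or any earlier state.*

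(iii) *Maintenance takes $O(NH^3\log(mN/\beta))$ calls to Val in total.*

(iv) *For fixed rows, the state is determined by the sequence of operations and the random numbers of the procedure.*

*Proof* After $k$ operations, put $k_\ell=2^\ell\lfloor k/2^\ell\rfloor$ and divide $J$ into the *levels*

$$S_\ell=J\cap(k_\ell,k_{\ell-1}],\qquad \ell=1,\ldots,H.$$

Let $U_\ell$ have the rows $u_j^\top$, $j\in S_\ell$. Level $\ell$ carries a known matrix $C_\ell=V_\ell V_\ell^\top$. Define a positive semidefinite matrix $C_\ell^+$ by

$$\|v\|^2_{C_\ell^+}=\min\big\{\|v+U_\ell^\top c\|_{C_\ell}^2+\|c\|^2:\ c\in\mathbb{R}^{S_\ell},\ c_j=0\text{ for }j\notin F\big\}, \tag{3}$$

and let $K_\ell v$ be the unique minimizer. Both $C_\ell^+$ and $K_\ell$ can be computed from $V_\ell$ and $U_\ell V_\ell$. The latter costs one call to Val per column of $V_\ell$.

We take $C_H=V_H=I$. For $\ell<H$, whenever $2^\ell$ divides $k$ (including $k=0$), we redraw $C_\ell$ as the empirical second-moment matrix of $\lceil CH^22^\ell\log(mN/\beta)\rceil$ fresh Gaussian vectors with mean zero and covariance $C_{\ell+1}^+$. Higher levels are treated first. Between two such draws, every change of $C_{\ell+1}^+$ is added to $C_\ell$.

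Between two draws of $C_\ell$, the sets $S_{\ell+1},\ldots,S_H$ are constant and no higher level is redrawn. Hence $C_{\ell+1}^+$ changes only through Freeze operations. We claim that each of these changes every $K_\ell$ by a matrix of rank at most one, and every $C_\ell^+$ by a positive semidefinite matrix of rank at most one.

Levels above the frozen item $j$ are unaffected. At its level, (3) gains the constraint $c_j=0$. At a lower level, by downward induction, $C_\ell$ gains a term $aa^\top$. In both cases the minimum cannot decrease. The minimum and the minimizer stay the same if $(K_\ell v)_j=0$, or $a^\top(v+U_\ell^\top K_\ell v)=0$, respectively. This is one linear condition on $v$, which proves the claim. In particular, $V_\ell$ gains at most $2^\ell$ columns between draws.

Now consider the recursion

$$c_\ell=\bar y_\ell+K_\ell v_{\ell-1},\qquad v_\ell=v_{\ell-1}+U_\ell^\top c_\ell,\qquad \ell=1,\ldots,H. \tag{4}$$

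We define $c(v)=(c_1,\ldots,c_H)$ by taking $v_0=v$ and all $\bar y_\ell=0$, and we put $|v|=\|v\|_{C_1^+}$. The procedure stores offsets $\bar y_\ell$ for which (4), started at $v_0=0$, produces the current weights $y$. It also keeps all earlier versions of its data. Point (iv) is clear from these definitions.

Point (i). At each draw, apply Lemma 1 conditionally on the past, with a union bound over all sets of at most $2^\ell$ rows. With probability at least $1-\beta$, every draw satisfies

$$\Big(1-\frac1{2H}\Big)\|v\|_{C_{\ell+1}^+}^2\le\|v\|_{C_\ell}^2\le\Big(1+\frac1{2H}\Big)\|v\|_{C_{\ell+1}^+}^2 \tag{5}$$

for every linear combination $v$ of at most $2^\ell$ rows. Adding the same positive semidefinite matrix to $C_\ell$ and $C_{\ell+1}^+$ preserves (5), so it holds at all times.

Take any $c\in\mathbb{R}^F$, with blocks $c_\ell$, and put $v_0=w_i$ and $v_\ell=v_{\ell-1}+U_\ell^\top c_\ell$. The first $\ell$ levels contain fewer than $2^\ell$ items, so (5) applies to $v_\ell$ for $\ell<H$. By (3),

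$$\|v_{\ell-1}\|_{C_\ell^+}^2\le\|v_\ell\|_{C_\ell}^2+\|c_\ell\|^2,$$

with equality when $c=c(w_i)$. Chaining these relations with (5) gives $|w_i|^2\le2(\|v_H\|^2+\|c\|^2)$ for every $c$, and also $|w_i|^2\ge\frac12\|Tw_i\|^2$. Together with (2), this proves (i). Since $T$ is injective, it also shows that $|w_i|>0$.

Point (ii). Let $x_H$ consist of the first $n$ coordinates of $a$, and let $a_\ell$ consist of the coordinates belonging to $S_\ell$. For $\ell=H,\ldots,1$, compute

$$q_\ell=a_\ell+U_\ell x_\ell,\qquad x_{\ell-1}=x_\ell+K_\ell^\top q_\ell,$$

using one call to Val each time. For any solution of (4), telescoping gives

$$x_H^\top v_H+\sum_\ell a_\ell^\top c_\ell=x_0^\top v_0+\sum_\ell q_\ell^\top\bar y_\ell. \tag{6}$$

With zero offsets, (6) says that $T^\top a=x_0$. With the stored offsets and $v_0=0$, it gives $a^\top\rho$ up to the known constant $\sum_{j\in J}a_{n+j}$. Earlier states are handled with the earlier data.

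Point (iii). An insertion needs $|w_i|$, which costs one call per column of $V_1$. By linearity, the new weights are given by (4) with the old offsets and $v_0=u_k$.

A Freeze needs one call for each new column of a matrix $V_\ell$. If $K_\ell$ changes by $qx^\top$, we subtract $q\,(x^\top v_{\ell-1})$ from $\bar y_\ell$, which preserves the weights. The scalar $x^\top v_{\ell-1}$ is found as in (6), starting from level $\ell-1$ with the old data. So a Freeze costs $O(H^2)$ calls.

After the $k$th operation the levels must be updated. Let $2^h$ be the largest power of two dividing $k$. Levels $1,\ldots,h$ become empty. Their items and the new item, if any, move to level $h+1$, which was empty. We compute these at most $2^h$ weights by (6), store them as $\bar y_{h+1}$, and compute $U_{h+1}V_{h+1}$. Higher offsets remain valid. This costs $O(H^22^h\log(mN/\beta))$ calls, also when $h+1=H$ because $n\le N$. It occurs at most $N/2^h$ times. Summing over $h$ proves (iii). □

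## 4 CP Algorithm and finite termination

The cutting-plane algorithm keeps the state small and the weights positive. A determinant count shows that this cannot continue for long.

Let $H$ be the least positive integer for which $N=2^H$ satisfies

$$N-1>24000\,Hn\log(1+N/\gamma^2). \tag{7}$$

Then $H=O(\Lambda)$ and $N=O(n\Lambda^2)$. Put

$$\varepsilon^2=\frac1{1000H},\qquad\delta=\frac{\varepsilon^2}{48H}.$$

To follow the implicit state, we keep *checkpoints* $\bar\rho_0,\ldots,\bar\rho_H$. Each is a present or earlier state. The last one is always $0$, and $\bar\rho_0=\rho$ at the start of each iteration. Let $d_\ell=\bar\rho_\ell-\bar\rho_{\ell+1}$ for $0\le\ell<H$. A *sketch* of $d_\ell$ is the explicit vector

$$\hat d_\ell=\frac1{t_\ell}\sum_{l=1}^{t_\ell}(\xi_l^\top d_\ell)\,\xi_l,\qquad t_\ell=\lceil C\delta^{-2}2^\ell\Lambda\rceil,$$

where the $\xi_l$ are fresh standard Gaussian vectors. By Proposition 2(ii), it costs $2Ht_\ell$ calls. In the same way, we estimate $\|\rho-\bar\rho_\ell\|^2$ by the mean of $\lceil C\Lambda\rceil$ fresh values $(\xi^\top(\rho-\bar\rho_\ell))^2$.

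**CP Algorithm**

> **Data.** $n,m,\gamma,\beta$. All checkpoints and sketches are zero.
>
> **For** $k=1,\ldots,N-1$:
>
> 1. Put $\hat\rho=\sum_{\ell<H}\hat d_\ell$ and $\hat s=\sum_{\ell<H}(H-\ell)\hat d_\ell$.
> 2. **If** $\hat\rho_{n+j}<-1/4$ for some $j\in F$, perform $\mathrm{Freeze}(j)$ for one such $j$.
>    **Else** call $\mathrm{Test}(T^\top\hat s)$. Stop if it accepts, and perform $\mathrm{Insert}(i)$ if it names $i$.
> 3. For each $\ell<H$, reset $\bar\rho_\ell:=\rho$ if this checkpoint is $2^\ell$ operations old or the estimate of $\|\rho-\bar\rho_\ell\|^2$ exceeds $2^\ell$.
> 4. For each $\ell<H$, redraw $\hat d_\ell$ if $\bar\rho_\ell$ or $\bar\rho_{\ell+1}$ was reset.
>
> **End For**

**Proposition 3** *Suppose that the rows have margin $\gamma$ and that $\eta=0$. With probability at least $1-2\beta$, Algorithm CP makes Test accept within $O(n\Lambda^9)$ calls to Test and Val.*

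*Proof* We work on the event that Proposition 2(i) holds, that all estimates in Step 3 are correct within a factor of two, and that every sketch satisfies

$$\|\hat d_\ell-d_\ell\|_\infty\le\delta\,2^{-\ell/2}\|d_\ell\|,\qquad |v^\top(\hat d_\ell-d_\ell)|\le\delta\|v\|\|d_\ell\|. \tag{8}$$

Here $v$ ranges over all displacements of the state that can result from at most $2^\ell$ further operations after the sketch is drawn.

To bound the probability of (8), condition on the past and on all random numbers, past and future, of the procedure of Proposition 2. By point (iv) of that proposition, $v$ then ranges over a fixed set of at most $(m+N+1)^{2^\ell}$ vectors. Apply Lemma 1 to the span of $d_\ell$ and each such $v$, and to the span of $d_\ell$ and each coordinate vector. There are at most $HN$ sketches and $HN$ estimates. A union bound shows that the whole event has probability at least $1-2\beta$.

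On this event, each operation moves the state by at most $2\varepsilon<1/15$.

*The state stays small.* Put

$$\Phi=\sum_{\ell=1}^H\|\rho-\bar\rho_\ell\|^2\ \ge\ \|\rho\|^2.$$

Call a reset of $\bar\rho_\ell$ *early* if the checkpoint is less than $2^\ell$ operations old. Let $R$ be the sum of $2^\ell$ over the early resets so far. We prove by induction that, after $k$ iterations,

$$\Phi+R/4\le k/200. \tag{9}$$

At the end of every earlier iteration, $\|\rho-\bar\rho_\ell\|^2\le2^{\ell+1}$. This follows from Step 3 for $\ell<H$, and from the induction hypothesis for $\ell=H$. Hence

$$\|d_\ell\|\le4\cdot2^{\ell/2}. \tag{10}$$

A sketch $\hat d_\ell$ is used for at most $2^\ell$ consecutive operations, during which $\bar\rho_\ell$ is fixed. The net displacement over those performed so far has norm at most $2\cdot2^{(\ell+1)/2}+2\varepsilon\le3\cdot2^{\ell/2}$. By (8) and (10), its inner product with $\hat d_\ell-d_\ell$ is at most $12\delta2^\ell$ in absolute value.

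An insertion increases $\Phi$ by at most $2s^\top Tu_k+4H\varepsilon^2$, where

$$s=\sum_{\ell=1}^H(\rho-\bar\rho_\ell)=\sum_{\ell<H}(H-\ell)d_\ell.$$

The answer of Test gives $\hat s^\top Tu_k\le0$, so we may replace $s$ by $s-\hat s$ in this bound. Sum over the insertions and group the terms by sketch. The total increase of $\Phi$ is at most

$$4H\varepsilon^2k+24H\delta\,\Gamma,$$

where $\Gamma$ is the sum of $2^\ell$ over the sketches drawn. The initial zero sketches are exact and contribute nothing.

Each checkpoint $\bar\rho_\ell$ has at most $k/2^\ell$ resets that are not early, and a reset affects only the sketches $\ell$ and $\ell-1$. Therefore $\Gamma\le2(Hk+R)$. No reset increases $\Phi$, and an early reset decreases it by at least $2^{\ell-1}$. It follows that

$$\Phi+R/2\le4H\varepsilon^2k+48H\delta(Hk+R)=k/200+\varepsilon^2R,$$

which gives (9).

*The weights stay positive, and many items stay free.* By (8) and (10), $\|\hat\rho-\rho\|_\infty\le4H\delta\le1/8$ in Step 1. So every free weight is at least $5/8$ before an insertion, and at least $1/2$ after it. Thus all weights are always at least $1/2$.

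A frozen item has $y_j<7/8$ forever, and so contributes more than $1/64$ to $\|\rho\|^2$. By (9), at most $k/3$ of the first $k$ operations are Freeze operations. Hence $|F|\ge k/3$.

*The determinant count.* When item $j$ was inserted, Proposition 2(i) gave $\|u_j\|_{M^{-1}}\ge\varepsilon/2$. The matrix $M$ at that time included all earlier items that are still free. Adding the free items in their order of insertion therefore shows that the present matrix satisfies

$$\det M\ge(1+\varepsilon^2/4)^{k/3}\ge\exp(k\varepsilon^2/24).$$

On the other hand,

$$\frac\gamma2\sum_{j\in J}\|u_j\|\le(z^*)^\top\sum_{j\in J}y_ju_j\le\|\rho\|\le\sqrt{k/200},$$

so $\det M\le(1+N/\gamma^2)^n$. For $k=N-1$ the two bounds contradict (7). Hence Test accepts before the loop is completed.

Finally, (9) gives $\Gamma=O(HN)$. The sketches therefore cost $O(H\delta^{-2}\Lambda\Gamma)=O(NH^6\Lambda)=O(n\Lambda^9)$ calls. All other costs are smaller. □

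## 5 From signs to values

We now simulate Val by Sign. The first step is a bisection that treats many rows simultaneously, without any assumption on their rank.

**Lemma 2** *Let $P\ge73$ and $\omega\in(0,1]$, with $\eta\le\omega$. Let the matrix $W$ consist of at most $P$ flagged rows, each of norm at most $P$. Suppose that matrices $V$ and $B$ are known with $\|V\|\le P$ and $\|B-WV\|\le\omega$. Suppose also that for every unit vector $x$ there is a vector $v^*$ with*

$$Wx=WVv^*,\qquad\|v^*\|\le P. \tag{11}$$

*Then, for any unit vector $x$, all entries of $Wx$ can be found within $P^5\omega$ by $O(\log(P/\omega))$ calls to Sign.*

*Proof* Put $\tau=24P^3\omega$. Choose a set $S$ of rows of $B$ that maximizes $\det(B_SB_S^\top)^{1/2}/\tau^{|S|}$, where the empty set has value one.

Deleting a row does not increase this quantity. So each row of $B_S$ is at distance at least $\tau$ from the span of the others, and the pseudoinverse satisfies $\|B_S^\dagger\|\le\sqrt P/\tau$. Adding or exchanging a row does not increase it either. So every row of $B$ is a combination of the rows of $B_S$ with coefficients in $[-1,1]$, plus a remainder of norm at most $\tau$.

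Let $t^*=B_Sv^*$. We maintain $t$ and $h$ with $\|t^*-t\|_\infty\le h$, starting from $t=0$ and $h=P^4$. For $v=B_S^\dagger t$, both $\|v\|$ and $\|v^*-v\|$ are at most $P(1+h/\tau)$.

While $h\ge\tau$, call Sign at $z=x-Vv$. We have $Wz=WV(v^*-v)$ and $\|z\|\le2P^2(1+h/\tau)$. For each $i\in S$, the answer thus gives the sign of $t_i^*-t_i$ up to an additive error of at most

$$\omega\|v^*-v\|+\eta P\|z\|\le3P^3\omega(1+h/\tau)\le h/4.$$

Move each $t_i$ by $3h/8$ in the reported direction, and replace $h$ by $5h/8$. This preserves the invariant.

When $h<\tau$, we have $\|v^*-v\|\le2P$, and every entry of $B(v^*-v)$ is at most $3P\tau$ in absolute value. So each entry of $Bv$ is within $P\omega+3P\tau\le P^5\omega$ of the corresponding entry of $Wx$. □

**Theorem 1** *There is a randomized algorithm which, given $n,m,\gamma,\beta$, makes $O(n\Lambda^{12})$ calls to Test and Sign and has the following property. If the rows have margin $\gamma$ and $\eta\le\exp(-C\Lambda^2)$, then Test accepts with probability at least $1-\beta$.*

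*Proof* It suffices to obtain failure probability $O(\beta)$. We simulate Algorithm CP in dimension $n+1$, with $m+2n$ rows and margin $\gamma/10$. We abandon the run if it exceeds the number $Q=O(n\Lambda^9)$ of calls allowed by Proposition 3. Put

$$P=e^{C\Lambda},\qquad\omega_0=P^{-7\log_2Q-10}.$$

The hypothesis on the tolerance ensures that $\eta\le\omega_0$.

Draw a standard Gaussian vector $v_0$. Positive scaling of the rows does not affect Test or Sign, so we may normalize them by $|w_i^\top v_0|=1$. Except with probability $\beta$, we then have $\|v_0\|\le P$ and $1/P\le\|w_i\|\le P$ for all $i$.

*Approximate measurements.* Divide the simulated calls made so far into intervals, according to the binary expansion of their number. Whenever two adjacent intervals have the same length $2^h$, they are merged. The unknown rows first flagged during an interval form a *block*. For an interval of length $2^h$, we keep matrices $V,B$ satisfying Lemma 2 with $\omega=P^{7h}\omega_0$.

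An interval of length one has at most one row. We take $V=v_0$, and one call to Sign determines $B=\pm1$ exactly.

At a merge, we draw a new standard Gaussian matrix $V$ with $\lceil C(2^h+\Lambda)\rceil$ columns. We apply Lemma 2 to each normalized column, in each of the two old blocks. By Lemma 1 and Markov's inequality, except with total probability $\beta$, all these matrices satisfy $\|V\|\le P$ and $\|V^\top u\|\ge\|u\|$ on the row space of the merged block. The second inequality implies (11). The error in the new $B$ is at most $P^6\omega$ in each entry, and so at most $P^7\omega$ in norm, as required.

Consequently, any block can be *measured* on any unit vector, with error at most $P^{-5}$ per entry, by $O(\Lambda^2)$ calls to Sign.

*Consistent answers.* For each block, let $X$ be the span of the arguments of Val since the start of its interval, restricted to their first $n$ coordinates. We assign to each row of the block a linear functional on $X$, as follows. Whenever $X$ is enlarged by a unit vector $e\perp X$, we measure the block on $e$. To each measured value we add independent centered Gaussian noise of standard deviation $P^{-3}$, and we take the result as the value of the functional at $e$.

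At a merge, the subspace of the older block contains that of the younger one and has at most $2^h$ more dimensions. We extend the functionals of the younger block by the same rule.

A call to Val needs at most one measurement in each of $O(\Lambda)$ blocks. A merge needs $O(2^h+\Lambda)$ measurements, and occurs at most $Q/2^h$ times for each $h$. The total is $O(Q\Lambda)$ measurements, that is, $O(n\Lambda^{12})$ calls to Sign.

Compare this run with an ideal one, in which the same measurements are made but the value assigned at $e$ is $\tilde w_i^\top e$. Here

$$\tilde w_i=w_i+P^{-3}\xi_i,$$

and the $\xi_i$ are independent standard Gaussian vectors drawn in advance and kept hidden. Each new $e$ is orthogonal to the directions on which $\xi_i$ has been revealed. Given the past, the numbers $\xi_i^\top e$ are therefore independent standard Gaussians.

As long as the measurements are accurate, the conditional laws of an assigned value in the two runs differ by at most $P^{-5}/P^{-3}$ in total variation. At most $nQ$ values are assigned. So the runs can be coupled to agree except with probability $O(\beta)$, and it remains to analyze the ideal run.

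*The simulated system.* Except with probability $\beta$, we have $\|\tilde w_i-w_i\|\le P^{-2}$ for all $i$. Put $\lambda=2\sqrt nP^{-2}$. The rows given to Algorithm CP are the linear forms

$$\zeta\pm z_l\quad(l=1,\ldots,n),\qquad \tilde w_i^\top z-\lambda\zeta\quad(i=1,\ldots,m)$$

in the variables $(z,\zeta)$. The assigned functionals implement Val exactly for these rows.

To implement Test, we name one of the first $2n$ rows if it is nonpositive. Otherwise $\|z\|\le\sqrt n\,\zeta$, and we call the original $\mathrm{Test}(z)$. If it names $i$, then

$$\tilde w_i^\top z\le(\eta P+P^{-2})\|z\|\le\lambda\zeta.$$

So the simulated Test has tolerance zero.

At the point $(z^*,2)$, the first $2n$ rows have value at least one. Each remaining row has value at least $\gamma\|w_i\|/2$ and norm at most $2\|w_i\|$. The simulated rows thus have margin $\gamma/10$. Conditionally on $v_0$ and the $\xi_i$ they are fixed, and Proposition 3 completes the proof. □

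To pass to affine inequalities, suppose that a nonzero affine function $\psi(x)=w^\top x+w_0$ is nonnegative on $\mathcal B(\bar x;\varrho)\subseteq\mathcal B(0;1)$. Then $\psi(\bar x)\ge\varrho\|w\|$, and

$$\|(w,w_0)\|\le\psi(\bar x)+2\|w\|\le3\psi(\bar x)/\varrho. \tag{12}$$

Hence the homogeneous forms $w^\top x+w_0\zeta$ of any family of such functions, together with the form $\zeta$, have margin $\varrho/5$ in the direction $(\bar x,1)$.

**Corollary 1** *Suppose that an unknown intersection of $m$ closed half-spaces of $\mathbb{R}^n$ contains a ball of given radius $\varrho$ inside $\mathcal B(0;1)$. Suppose that a query at any point of $\mathbb{R}^n$ returns the indices of the violated inequalities. Then a feasible point can be found with probability at least $1-\beta$ by $O(n\log^{12}(mn/(\varrho\beta)))$ queries.*

*Proof* Apply Theorem 1 to the homogeneous forms. The call $\mathrm{Test}(x,\zeta)$ names the row $\zeta$ if $\zeta\le0$. Otherwise it queries $x/\zeta$, accepts if this point is feasible, and names a violated inequality if it is not. The call $\mathrm{Sign}(x,\zeta)$ queries $x/\zeta$ and reverses the answers if $\zeta<0$. If $\zeta=0$ and $x\ne0$, it first replaces $\zeta$ by $\eta\|x\|$, where $\eta>0$ is the tolerance allowed by the theorem. □

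The factor $n$ cannot be removed.

**Proposition 4** *Let $m=n$ and $\varrho=1/(4\sqrt n)$. A randomized algorithm that solves every system of Corollary 1 with probability greater than $1/2$ must be allowed more than $n/2-1$ queries, even if each query returns all residuals exactly.*

*Proof* Let $W$ be a uniformly random orthogonal matrix, and consider $Wx\ge\varrho\mathbf 1$. The solution set contains $\mathcal B(2\varrho W^\top\mathbf 1;\varrho)$, which lies in the unit ball.

Suppose that the algorithm makes at most $k\le n/2-1$ queries. Orthonormalize the queries and the output in order, adding directions if necessary to obtain $k+1$ vectors. Given the past, the image under $W$ of each new vector is uniform on the unit sphere orthogonal to the earlier images. The images therefore span a uniformly random subspace of dimension $k+1$.

Success requires this subspace to contain a positive vector. By Wendel's formula [17], that has probability $2^{1-n}\sum_{j=0}^k\binom{n-1}{j}\le1/2$. □

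## 6 An ordinal direct search for nonlinear systems

We return to (1), with $L,r,\gamma,\nu$ as in Assumptions 1 and 2. In this section we put

$$\Lambda=\log\frac{4(m+p)n}{\gamma},\quad K=\lceil C\Lambda\rceil,\quad\chi=\sqrt{C\Lambda},\quad\theta=\frac{\gamma}{8\chi^2},\quad\alpha=\min\Big\{r,\frac{\theta\nu}{2L}\Big\}.$$

We say that $x'$ *improves on* $x$ if $g_i(x')<g_i(x)$ for every constraint violated at $x$ or at $x'$. In that case no satisfied constraint becomes violated, and $f(x')\le f(x)$.

**ODS Algorithm**

> **Data.** $x:=x_0\in\mathcal D$ and $L,r,\gamma,\nu$.
>
> **While** $g(x)\not\le0$:
>
> 1. Draw a standard Gaussian matrix $G\in\mathbb{R}^{\lceil Cn\rceil\times n}$ and standard Gaussian vectors $\xi_1,\ldots,\xi_K\in\mathbb{R}^n$. Put $Z=\{z:\|Gz\|_\infty\le1/2,\ x+\alpha z\in\mathcal D\}$.
> 2. Apply the *Direction Step* to the system
> $$z\in Z,\qquad\nabla g_i(x)^\top(z+\theta\xi_l)\le0\quad(i\in I_r(x),\ l=1,\ldots,K). \tag{13}$$
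> 3. **If** it accepts a vector $z$ and $x+\alpha z$ improves on $x$, set $x:=x+\alpha z$.
>
> **End While**

**Direction Step.** Almost surely, $Z$ is a known polytope with nonempty interior. By John's theorem, we can choose affine coordinates $s$ in which it lies between $\mathcal B(0;1/n)$ and $\mathcal B(0;1)$. Homogenize the facets of $Z$ and the other inequalities of (13) in the variables $(s,\zeta)$, and add the row $\zeta$. Run the algorithm of Theorem 1 with margin $\theta/(5n)$ and $\beta=1/4$. Let $\eta\in(0,1)$ be the tolerance that it allows.

The value of an unknown row $(i,l)$ at $(s,\zeta)$ has the form $-\nabla g_i(x)^\top v$, where $v$ is known and does not depend on $i$. To *probe* $v$, choose $r'\in(0,r]$ with $Lr'\|v\|\le\eta\theta\nu/2$. Then compare each $g_i$ at two points $x'$ and $x'+hv$ of $\mathcal D\cap\mathcal B(x;r')$, with $h>0$. Such points exist because $\mathcal D$ has nonempty interior. Assumption 1 gives

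$$\Big|\frac{g_i(x'+hv)-g_i(x')}{h}-\nabla g_i(x)^\top v\Big|\le\frac{\eta\theta\nu}2. \tag{14}$$

The two calls are implemented as follows.

- Sign scales its argument to unit length and probes the $K$ corresponding vectors. Known rows, and the argument zero, need no evaluation.
- Test names a known row if $\zeta\le0$ or a facet of $Z$ is violated. Otherwise let $z\in Z$ be the point with coordinates $s/\zeta$. Test evaluates $x+\alpha z$ and probes each $z+\theta\xi_l$. If some $g_i$ that is violated at $x$ or at $x+\alpha z$ fails to decrease in probe $l$, it names $(i,l)$. If there is no such pair, it accepts $z$.

Each call takes at most $2K+1$ evaluations, and the set $I_r(x)$ need not be known.

**Theorem 2** *Algorithm ODS is ordinal. Under Assumptions 1 and 2, it stops at a solution of (1) with probability one, and its expected number of evaluations is*

$$O\big(n\,\kappa\,\Lambda^{15}\big),\qquad\text{where}\quad\kappa=1+\frac{L\Delta}{(\gamma\nu)^2}+\frac{\Delta}{\gamma\nu r}.$$

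*Proof* The first statement follows from the description. By Step 3, every infeasible iterate belongs to $\Omega$. Fix such an iterate $x$, let $z^*$ be the vector of Assumption 2, and write $a_i=\nabla g_i(x)$.

By Lemma 1 and the Gaussian tail bound, with probability at least $3/4$ we have

$$\|Gz\|_\infty\ge\|z\|/2\ \text{ for all }z,\qquad\|Gz^*\|_\infty\le\chi,\qquad\|a_i\|\le\max_la_i^\top\xi_l\le\chi\|a_i\|\ \text{ for all }i. \tag{15}$$

Assume (15). Then $Z\subseteq\mathcal B(0;1)$, and $\bar z=z^*/(2\chi)$ belongs to $Z$. For $z\in(1-\theta)\bar z+\theta Z$ and $i\in I_r(x)$,

$$a_i^\top(z+\theta\xi_l)\le\Big(-\frac\gamma{2\chi}+2\theta+\theta\chi\Big)\|a_i\|\le-\theta\|a_i\|\le-\theta\nu. \tag{16}$$

In the coordinates $s$, the solution set of (13) therefore contains a ball of radius $\theta/n$ inside the unit ball. By (12), the homogeneous rows have margin $\theta/(5n)$.

By (16), every unknown homogeneous row has norm at least $\theta\nu/\sqrt2$. Probes are made at arguments of norm at least one, so (14) shows that both calls have tolerance $\eta$. Every constraint named by Test lies in $I_r(x)$, because $\alpha\|z\|\le r$. Theorem 1 now applies. Thus, given the past, an iteration satisfies (15) and produces an accepted $z$ with probability at least $9/16$. Call such an iteration *successful*.

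In a successful iteration, let $g_i$ be violated at $x$ or at $x+\alpha z$. It decreased in all $K$ probes, so (14) and (15) give

$$a_i^\top z\le-\theta\|a_i\|+\theta\nu/2\le-\theta\nu/2.$$

By Assumption 1 and the choice of $\alpha$,

$$g_i(x+\alpha z)\le g_i(x)-\frac{\alpha\theta\nu}2+\frac{L\alpha^2}2\le g_i(x)-\frac{\alpha\theta\nu}4.$$

Hence the step is taken, and either the new point solves (1) or $f$ decreases by at least $\alpha\theta\nu/4$.

There are consequently at most $1+4\Delta/(\alpha\theta\nu)=O(\kappa\Lambda^2)$ successful iterations. The expected number of all iterations is at most twice this bound. Each iteration takes $O(Kn\Lambda^{12})=O(n\Lambda^{13})$ evaluations, which proves the theorem. □

The usual descent argument gives $O(n\kappa)$ evaluations when the Jacobian is formed by finite differences at every step. Theorem 2 matches this up to the logarithmic factor. For the related problem of finding an $\epsilon$-stationary point of a single $L$-smooth function with initial gap $\Delta$, order $nL\Delta/\epsilon^2$ exact values are necessary in high dimension [18]. We do not prove a matching lower bound for the class defined by Assumptions 1 and 2.

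Knowledge of the constants is not needed for finite termination.

**Corollary 2** *Under the hypotheses of Proposition 1, there is an ordinal method that uses no constant depending on $g$ and, with probability one, solves (1) after finitely many evaluations.*

*Proof* For $t=1,2,\ldots$, run $2^{6t}$ iterations of Algorithm ODS from the current point, with $r=\gamma=\nu=1/L=2^{-t}$. Each iteration takes finitely many evaluations and never increases $f$, whether or not these constants are valid. By Proposition 1, they are valid for all large $t$. The expected number of iterations needed is then $O(t^22^{5t})$, with a constant depending on the system. By Markov's inequality, the conditional probability that stage $t$ ends without a solution tends to zero. □

## 7 Conclusions

A linear system with margin $\gamma$ can be solved by a randomized algorithm from $n\,\mathrm{polylog}(mn/\gamma)$ reports of which inequalities hold. In the worst case, exact residuals improve this by at most the polylogarithmic factor. Under Assumptions 1 and 2, the same construction gives an ordinal method for nonconvex systems that terminates finitely with probability one, at nearly the cost of finite differences.

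These are statements about information. The logarithmic exponents have not been optimized, arithmetic has not been counted, and the nonlinear method relies on exact comparisons at very close points. We make no claim of practical efficiency. We leave open whether a deterministic algorithm can be nearly linear in $n$, and whether the dependence on $\log m$ can be removed.
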